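# Location Problems under Any Monotone Norm Reduce to the Uniform Metric with Constant Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a metric space $(V,d)$ and a monotone norm on $\mathbb R^V$, we want to open $k$ facilities $F$ so as to minimize the norm of the vector $(d(j,F))_{j\in V}$. Robust $k$-median and stochastic $k$-center have this form, and their known super-constant hardness already holds on the uniform metric. Is there a norm for which general metrics are substantially harder?

We show that there is not. An $\alpha$-approximation for the uniform-metric instances obtained by merging, rescaling and zeroing coordinates of the norm gives a $(40\alpha+576)$-approximation in every metric. The reduction is deterministic and runs in polynomial time, given evaluation access to the norm.

It follows that stochastic $k$-center is equivalent to Minimum $k$-Union up to constant factors. We also obtain ratios $O(p)$ for $p$-supermodular norms, $O(\sqrt k)$ for all monotone norms, and a randomized $O(\sqrt{k/\log k})$ for submodular norms. The last is optimal with polynomially many evaluations. For incremental solutions with unlimited computation, the best ratio that holds for all monotone norms is exactly 4 on the uniform metric and exactly 8 on general metrics.

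## 1 Introduction

Let $(V,d)$ be a finite metric space. Let $\|\cdot\|$ be a norm on $\mathbb R^V$ that is *monotone*: $0\le u\le v$ implies $\|u\|\le\|v\|$. We allow seminorms, so some points may be irrelevant as clients. The *$k$-location problem* for this norm asks for $F\subseteq V$ with $|F|\le k$ minimizing
$$\mathrm{cost}(F)=\big\|(d(j,F))_{j\in V}\big\|.$$

Uncertain demand leads to norms that are far from symmetric. For scenarios $S_1,\dots,S_m\subseteq V$ with probabilities $p_i$, Anthony, Goyal, Gupta and Nagarajan [2] studied the *robust $k$-median* and *stochastic $k$-center* objectives,
$$\max_i\sum_{j\in S_i}d(j,F)\qquad\text{and}\qquad\sum_i p_i\max_{j\in S_i}d(j,F).$$

The uniform metric, in which all distances between distinct points are 1, plays three roles in their paper. It is the warm-up for their robust algorithm. It admits an LP rounding that they did not see how to extend to other metrics. It is also where they prove stochastic $k$-center hard. Later algorithms for general metrics [19, 7] were designed for particular families of norms.

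We ask whether this case-by-case work is necessary: *does an algorithm for the uniform metric always give a comparable algorithm for all metrics?* Random tree embeddings do not settle the question. They bound each distance in expectation, which does not bound the expected norm.

### 1.1 Our Results and Techniques

Take vectors $u_x=w_x\mathbf 1_{B_x}$ for $x\in X$, where $w_x>0$ and the sets $B_x\subseteq V$ are disjoint. Then $v\mapsto\|\sum_x v_xu_x\|$ is a monotone norm on $\mathbb R^X$, which we call an *induced norm*. Intuitively, the clients of $B_x$ are placed at one point $x$ and given weight $w_x$.

**Theorem 1.1. (Reduction to the Uniform Metric)** *Suppose we can evaluate a monotone norm, and have an $\alpha$-approximation for the location problems of its induced norms on uniform metrics with at most $4k/3$ points. Then its $k$-location problem has a $(40\alpha+576)$-approximation in every metric. The reduction is deterministic, takes polynomial time, and calls the given algorithm $O(k^2)$ times.*

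We have not optimized the constants. Some loss is necessary unless P = NP: the induced problems of $k$-center are solved by sorting, while $k$-center is hard to approximate below 2 [14].

The reverse greedy method [10, 2] closes surplus facilities over many steps, and pays for all of them. Our algorithm also has many rounds, but pays for only one. When the surplus is $s$, it asks for $2s$ facilities that are cheap to close. If it gets them, it can safely close half and finish. If it does not, then the optimum has a facility near all but a few of the facilities that were not returned. We add this information to a convex relaxation and round it from scratch. The new solution has a smaller surplus, and its cost bound does not depend on earlier rounds.

The first consequence is a converse to the hardness reduction of [2]. In Minimum $k$-Union we are given $N$ sets, and must choose a prescribed number of them with the smallest union.

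**Theorem 1.2. (Stochastic $k$-Center)** *Let $\rho$ be nondecreasing. A $\rho(N)$-approximation for Minimum $k$-Union gives an $O(\rho(\lfloor4k/3\rfloor))$-approximation for stochastic $k$-center with explicit scenarios, in every metric. Conversely, a $\rho(k)$-approximation for stochastic $k$-center gives a $\rho(N)$-approximation for Minimum $k$-Union.*

Chlamtáč, Dinitz and Makarychev [6] achieve $\rho(N)=O(N^{1/4+\varepsilon})$ for every fixed $\varepsilon>0$, and this exponent is optimal under their Hypergraph Dense versus Random conjecture. Both statements therefore transfer to stochastic $k$-center, for which the ratio in [7] is $O(\sqrt k)$.

**Theorem 1.3. (Applications)** *Given evaluation access to the norm, $k$-location in every metric has the following polynomial-time approximation ratios. The classes are defined in Section 4.*

- *(a) $O(\log m/\log\log m)$, randomized, for the maximum of $m\ge3$ explicitly given Orlicz norms.*
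- *(b) $O(p)$ for $p$-supermodular norms.*
- *(c) $O(\sqrt k)$ for all monotone norms.*
- *(d) $O(\sqrt{k/\log k})$, randomized, for submodular norms and $k\ge2$. Polynomially many evaluations cannot give ratio $o(\sqrt{k/\log k})$.*

Part (a) uses the uniform-metric rounding from Appendix A of [2], so that rounding does extend. Each scenario may choose its own objective, such as $k$-median, $k$-center, or the sum of its $\ell$ largest distances.

The algorithms of [2] are also incremental. An ordering of $V$ is *$\beta$-competitive* if, for every $k$, its first $k$ points cost at most $\beta$ times the optimum for $k$. Here we can measure the effect of the metric exactly.

**Theorem 1.4. (Incremental Solutions)** *Every monotone norm admits an 8-competitive ordering in every metric, and a 4-competitive ordering in the uniform metric. Neither constant can be lowered, even with unlimited computation. The lower bound 8 holds already for robust $k$-median and for stochastic $k$-center, with an unbounded number of scenarios.*

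The upper bounds use the doubling argument of [9, 17], and the new part is that they are tight. For comparison, the best ratio is 2 for ordinary $k$-center [16], and at most $2+4\sqrt2<8$ for ordinary $k$-median [8].

Our results concern norms of nearest-facility distances. They do not cover the $k$-tree, capacitated or fault-tolerant objectives of [2].

**Roadmap.** Section 2 isolates what we need from the uniform metric. Section 3 proves the reduction, Section 4 gives the applications, and Section 5 treats incremental solutions.

### 1.2 Other Related Work

Chakrabarty and Swamy [4] gave a constant approximation for every *symmetric* monotone norm. Abbasi et al. [1] treat arbitrary monotone norms in restricted metrics, in time exponential in $k$.

For robust $k$-median, Bhattacharya et al. [3] proved $\Omega(\log m/\log\log m)$ hardness on the uniform metric, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Makarychev and Vakilian [19] matched it in general metrics, and also treated scenarios with a common $\ell_p$ objective. Theorem 1.3(a) extends their $k$-median bound to Orlicz objectives.

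The closest work is by Chlamtáč, Makarychev and Vakilian [7], on $\ell_q$ norms of $\ell_p$ norms. They too pass to $O(k)$ centers and then decide which to close. That decision uses relaxations and roundings tailored to their norms, whereas we accept any algorithm for any norm.

We borrow filtering from Lin and Vitter [18], and the two-colouring of the nearest-neighbour forest from Charikar et al. [5]. For $k$-median, Fichtenberger et al. [11] showed that either most centers of a solution are closely paired with optimal centers, or many can be dropped cheaply. We use a similar dichotomy. Our new step turns the first case into a fresh solution with a smaller surplus.

## 2 A Warm Up: the Uniform Metric

Write $u(R)=\sum_{x\in R}u_x$. On the uniform metric over $X$, with an induced norm, opening $X\setminus R$ costs exactly $\|u(R)\|$. So the location problem with $|X|-t$ facilities is the *closing problem*
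$$\mathrm{opt}(X,t)=\min\{\|u(R)\|:R\subseteq X,\ |R|=t\}.$$

The reduction uses two primitives.

**P1. (Convex Minimization)** Given an explicit polytope in the nonnegative orthant and a nonnegative matrix $L$, we can minimize $\|Lz\|$ over the polytope within a factor 2.

**P2. ($\alpha$-Oracle)** Given a closing problem with $1\le t<|X|$, we can find $R\subseteq X$ with
$$1\le|R|\le t\qquad\text{and}\qquad\|u(R)\|\le\alpha\,\frac{|R|}{t}\,\mathrm{opt}(X,t).\tag{2.1}$$

Property P1 follows from evaluation access, with the usual convention that numbers have polynomial bit length. For $v\ge0$ we have $\|v\|\le\sum_j\|e_j\|v_j\le|V|\cdot\|v\|$. Hence a linear program finds the minimum within a factor $|V|$, and finds it exactly if it is zero. The ellipsoid method [13], with a sufficiently small additive error, then gives the factor 2.

An $\alpha$-approximation on the uniform metric satisfies P2 with $|R|=t$. It is useful that P2 also allows smaller sets. A randomized oracle with constant success probability can be repeated, keeping the answer with least $\|u(R)\|/|R|$, so that all calls succeed with high probability.

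Two difficulties arise if we simply iterate the oracle in a general metric. It may return a facility together with its nearest neighbour, so we can only count on closing half of each answer. This leads to about $\log k$ rounds. Moreover, each round may multiply a client's distance by a constant, and these factors could compound to a power of $k$. The next section avoids both.

## 3 A General Framework for Monotone Norms

Fix an optimal solution $F^*$, of cost $\mathsf{Opt}$. Let $B(x,r)$ be the closed ball of radius $r$ around $x$.

### 3.1 Rounding with Anchors

Let $A\subseteq V$ be a set of at most $k$ *anchors*. Each has a number $w_a>0$ with $w_a\le d(a,a')$ for every other anchor $a'$. The balls $D_a=B(a,w_a/4)$ are then disjoint. For an integer $h\ge0$, the following relaxation says that all but $h$ of these balls contain a facility:

$$
\begin{aligned}
\min\ \|c\|\quad\text{s.t.}\quad
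&c_j=\textstyle\sum_i d(i,j)x_{ij},\qquad \sum_i x_{ij}=1 &&(j\in V),\\
&0\le x_{ij}\le y_i,\qquad y(V)\le k &&(i,j\in V),\\
&0\le z_a\le1,\qquad z_a\le y(D_a) &&(a\in A),\\
&\textstyle\sum_{a\in A}z_a\ge|A|-h.
\end{aligned}
$$

It is always feasible: open $A$, or any one point if $A=\emptyset$.

> **Procedure Round$(A,h)$**
>
> 1. Solve the relaxation within a factor 2, and put $r_j=8c_j$.
> 2. Start with $F'=\emptyset$. Scan $V$ in nondecreasing order of $r_j$, adding $j$ whenever $d(j,F')>4r_j$. Here $d(j,\emptyset)=\infty$.
> 3. Return $F'$.

Ordinary filtering inflates the whole budget $k$ by a constant factor. The next lemma shows that only the part not tied to anchors is inflated.

**Lemma 3.1.** *The set $F'$ satisfies*
$$|F'|\le|A|+\tfrac43\,(k-|A|+h).\tag{3.2}$$
*If at most $h$ of the balls $D_a$ miss $F^*$, then also $\mathrm{cost}(F')\le64\,\mathsf{Opt}$.*

*Proof.* The scan ensures $d(j,F')\le32c_j$ for all $j$. If at most $h$ balls miss $F^*$, then $F^*$ gives a feasible solution of value $\mathsf{Opt}$. So $\|c\|\le2\,\mathsf{Opt}$, which proves the cost bound.

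For the size bound, let $E_j=B(j,r_j)$. Markov's inequality gives $y(E_j)\ge7/8$. Distinct $j,j'\in F'$ satisfy
$$d(j,j')>4\max(r_j,r_{j'}),\tag{3.3}$$
so the balls $E_j$ for $j\in F'$ are disjoint.

Split $y=y'+y''$ into nonnegative parts, where $y'$ is supported on $\bigcup_aD_a$ and $y'(D_a)=z_a$. Then
$$y''(V)\le k-|A|+h.$$

Let $J_0$ consist of those $j\in F'$ for which $E_j$ meets no $D_a$. Each such ball has $y''$-mass at least $7/8$. Assign every other $j\in F'$ to one anchor $a$ with $E_j\cap D_a\ne\emptyset$, and let $J_a$ be the set assigned to $a$.

We claim that if $|J_a|\ge2$, then no $E_j$ with $j\in J_a$ meets a second ball $D_{a'}$. Suppose one does. Then
$$d(a,a')\le\tfrac14w_a+2r_j+\tfrac14w_{a'}\le2r_j+\tfrac12d(a,a'),$$
so $w_a\le d(a,a')\le4r_j$. Any other $j'\in J_a$ now has
$$d(j,j')\le r_j+\tfrac12w_a+r_{j'}\le3r_j+r_{j'},$$
contradicting (3.3).

By the claim, when $|J_a|\ge2$ the balls of $J_a$ together have $y'$-mass at most 1. Their $y''$-mass is therefore at least
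$$\tfrac78|J_a|-1\ \ge\ \tfrac34(|J_a|-1).$$
Summing over the disjoint balls,
$$|F'|-|A|\le|J_0|+\sum_{a:|J_a|\ge2}(|J_a|-1)\le\tfrac43\,y''(V),$$
which gives (3.2). ∎

### 3.2 The General Algorithm

> **General Algorithm for $k$-Location**
>
> 1. Set $F\leftarrow\mathrm{Round}(\emptyset,0)$.
> 2. While the surplus $s=|F|-k$ is positive, put $t=\lceil s/2\rceil$ and do:
>    - (a) For $x\in F$, let $\nu(x)$ be the nearest other point of $F$, breaking ties by a fixed numbering of $V$. Put $w_x=d(x,\nu(x))$ and $u_x=w_x\mathbf 1_{B(x,w_x/8)}$.
>    - (b) Start with $W=\emptyset$. While $|W|<2s$, call the oracle on $(F\setminus W,t)$ and add its answer to $W$. Truncate the last answer so that $|W|=2s$.
>    - (c) Choose $C\subseteq W$ with $|C|=s$ and $\nu(C)\cap C=\emptyset$. Record the solution $F\setminus C$.
>    - (d) Set $F\leftarrow\mathrm{Round}(F\setminus W,\,t-1)$, using the numbers $w_x$ from (a).
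> 3. Record $F$. Output the cheapest recorded solution.

**Lemma 3.2.** *The algorithm is well defined, and the surplus strictly decreases in every round. There are $O(k^2)$ oracle calls, each on at most $4k/3$ items.*

*Proof.* By (3.2), the first surplus is at most $k/3$. Consider any round with $1\le s\le k/3$.

Distinct $x,x'\in F$ have $d(x,x')\ge\max(w_x,w_{x'})$. So the vectors $u_x$ have disjoint supports, and the numbers $w_x$ are valid for anchors. At each oracle call $|F\setminus W|>k-s\ge2s>t$, so the call is valid. Each call adds at least one item, so the round has at most $2s$ calls.

The map $\nu$ has no cycle $x_1,\dots,x_\ell$ with $\ell\ge3$. Distances along such a cycle would be nonincreasing, hence all equal. The tie-breaking rule would then give $x_{i+1}$ a smaller number than $x_{i-1}$ for every $i$, which is impossible. So the edges $\{x,\nu(x)\}$ form a forest. In a two-colouring of this forest, one colour contains at least $s$ points of $W$. Any $s$ of them can serve as $C$.

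In step (d) there are $k-s$ anchors, and $t-1<s/2$. By (3.2), the new set has size at most
$$k-s+\tfrac43(s+t-1)<k-s+\tfrac43\cdot\tfrac32\,s=k+s.$$
So the surplus decreases, and there are at most $k/3$ rounds. ∎

Fix a round. Call $x\in F$ a *hole* if $B(x,w_x/4)$ contains no point of $F^*$, and let $H$ be the set of holes. The algorithm does not know $H$.

**Lemma 3.3.** $\|u(H)\|\le8\,\mathsf{Opt}$.

*Proof.* If $x\in H$ and $j\in B(x,w_x/8)$, then $d(j,F^*)>w_x/8$. The supports are disjoint, so $u(H)\le8\,d(\cdot,F^*)$ coordinatewise. ∎

**Lemma 3.4.** *If $|H\setminus W|\ge t$ at the end of step (b), then*
$$\mathrm{cost}(F\setminus C)\le9\,\mathrm{cost}(F)+40\alpha\,\mathsf{Opt}.$$

*Proof.* The set $W$ only grows, so at least $t$ holes were available at every call. By Lemma 3.3, each of these closing problems had optimum at most $8\,\mathsf{Opt}$. Before truncation, the answers have total size less than $2s+t\le5t$. By (2.1), monotonicity and the triangle inequality,
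$$\|u(W)\|\le40\alpha\,\mathsf{Opt}.$$

Now fix $j\in V$ and let $x$ be a nearest point of $F$. If $x\notin C$, the distance of $j$ does not change. If $x\in C$, then $\nu(x)$ stays open, so
$$d(j,F\setminus C)\le d(j,F)+w_x.$$
If $j\in B(x,w_x/8)$, then $w_x=u(W)_j$. Otherwise $w_x<8\,d(j,F)$. In all cases
$$d(j,F\setminus C)\le9\,d(j,F)+u(W)_j.$$
Taking norms proves the lemma. ∎

**Theorem 3.1. (General Theorem)** *Under P1 and P2, the algorithm opens at most $k$ facilities and has cost at most $(40\alpha+576)\,\mathsf{Opt}$.*

*Proof.* Every recorded solution has at most $k$ facilities. By Lemma 3.1, the initial $F$ has cost at most $64\,\mathsf{Opt}$.

Call a round *successful* if $|H\setminus W|\ge t$. In an unsuccessful round, at most $t-1$ anchors are holes. By Lemma 3.1, step (d) then again produces a set of cost at most $64\,\mathsf{Opt}$.

If no round is successful, the set recorded in step 3 costs at most $64\,\mathsf{Opt}$. Otherwise, the first successful round starts with $\mathrm{cost}(F)\le64\,\mathsf{Opt}$. By Lemma 3.4, it records a solution of cost at most $(9\cdot64+40\alpha)\,\mathsf{Opt}$. ∎

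This proves Theorem 1.1. It also says something about the uniform metric itself: the cost-per-item guarantee (2.1) yields a true $O(\alpha)$-approximation. For Minimum $k$-Union, this removes the logarithmic loss in passing from the "at most" version to the exact version [6, Lemma 1.10].

## 4 Applications to Location Problems

By Theorem 3.1, it suffices to supply an oracle. Fix a closing problem with $N\le4k/3$ items and optimum $\mathrm{opt}$.

Let $\gamma$ be the $t$-th smallest of the values $\|u_x\|$. Then
$$\gamma\le\mathrm{opt}\le t\gamma.\tag{4.4}$$
If $\gamma=0$, the $t$ cheapest items are optimal. Otherwise, trying $O(\log 2t)$ values lets us assume that we know a number $\Gamma$ with $\mathrm{opt}<\Gamma\le2\,\mathrm{opt}$.

### 4.1 The Stochastic $k$-Center Problem

*Proof of Theorem 1.2.* Here
$$\|u(R)\|=\sum_ip_i\max\{w_x:x\in R,\ B_x\cap S_i\ne\emptyset\},$$
where an empty maximum is zero.

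Let $\tau_1<\tau_2<\cdots$ be the distinct values of $w_x$, and put $\tau_0=0$. Create elements $(i,\ell)$ of weight $p_i(\tau_\ell-\tau_{\ell-1})$. Identify item $x$ with the set of those $(i,\ell)$ for which $B_x\cap S_i\ne\emptyset$ and $w_x\ge\tau_\ell$. Then $\|u(R)\|$ is the weight of the union of the sets in $R$.

To remove the weights, discard items with $\|u_x\|>t\gamma$, and then discard elements in no remaining set. By (4.4), the optimum is unchanged. Suppose $M$ elements remain. Replace each element of weight $\omega$ by $\lceil\omega M/\gamma\rceil\le tM$ copies.

After scaling by $\gamma/M$, the size of any union is at least its weight and at most its weight plus $\gamma$. Since $\gamma\le\mathrm{opt}$, a $\rho(N)$-approximation for Minimum $k$-Union is a $2\rho(N)$-oracle.

The converse is the construction of [2, Theorem 5.1], as noted in [7]. Suppose we must choose $t<N$ of $N$ sets. Take the sets as the points of a uniform metric, and put $k=N-t$. For each element, create an equally likely scenario consisting of the sets containing it. The cost is then proportional to the size of the union of the closed sets. ∎

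### 4.2 Robust Problems with Orlicz Objectives

Scenario $i$ specifies efficiently computable convex functions $G_{ij}:\mathbb R_+\to\mathbb R_+$ with $G_{ij}(0)=0$. Its *Orlicz norm* is
$$\|v\|_i=\inf\Big\{b>0:\sum_jG_{ij}(|v_j|/b)\le1\Big\},$$
and the objective is $\max_i\|v\|_i$. Weighted $\ell_p$ norms have this form. The choice $G(z)=\max(0,z-1/\ell)$ gives the sum of the $\ell$ largest coordinates within a factor 2.

*Proof of Theorem 1.3(a).* Put $a_{ix}=\sum_jG_{ij}((u_x)_j/\Gamma)$. Since the supports are disjoint, an optimal set $R^*$ has $\sum_{x\in R^*}a_{ix}\le1$ for every $i$. Discard items with some $a_{ix}>1$. By linear programming, find $z_x\in[0,1]$ on the remaining items with
$$\sum_xz_x=t,\qquad\sum_xa_{ix}z_x\le1\quad\text{for all }i.$$

Dependent rounding [12] returns a set $R$ of exactly $t$ items with marginals $z$. It obeys the Chernoff upper tail for sums with coefficients in $[0,1]$. So for $\lambda\ge1$,
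$$\Pr\Big[\sum_{x\in R}a_{ix}>\lambda\Big]\le(e/\lambda)^\lambda.$$
Some $\lambda=O(\log m/\log\log m)$ makes this at most $1/(2m)$. Then, with probability at least $1/2$, all $m$ sums are at most $\lambda$. Convexity gives $G_{ij}(z/\lambda)\le G_{ij}(z)/\lambda$, so $\|u(R)\|\le\lambda\Gamma\le2\lambda\,\mathrm{opt}$. ∎

### 4.3 Supermodular Norms

Following Kesselheim, Molinaro and Singla [15], a monotone norm is *$p$-supermodular*, for $p\ge1$, if $\|v+u\|^p-\|v\|^p$ is nondecreasing in $v\ge0$ for each $u\ge0$. The oracle is the standard greedy load-balancing argument, as used there.

*Proof of Theorem 1.3(b).* Choose distinct items $x_1,\dots,x_t$ greedily, each minimizing the norm of the partial sum $P_i=u_{x_1}+\dots+u_{x_i}$. List an optimal set as $o_1,\dots,o_t$, placing common items at their greedy positions, and let $O_i$ be its partial sums. Item $o_i$ was available at step $i$. Hence
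$$\|P_i\|^p-\|P_{i-1}\|^p\le\|P_{i-1}+u_{o_i}\|^p-\|P_{i-1}\|^p\le\|P_t+O_i\|^p-\|P_t+O_{i-1}\|^p.$$
Summing gives $2\|P_t\|^p\le(\|P_t\|+\mathrm{opt})^p$. So we have an oracle with $\alpha=1/(2^{1/p}-1)\le p/\ln2$. ∎

### 4.4 Arbitrary Monotone Norms

*Proof of Theorem 1.3(c).* If $t\le\sqrt N$, return the $t$ cheapest items. By (4.4), they cost at most $\sqrt N\,\mathrm{opt}$.

Otherwise, use P1 to find $z\in[0,1]^X$ with $\sum_xz_x=t$ and $\|\sum_xz_xu_x\|\le2\,\mathrm{opt}$. The coordinates below $t/(2N)$ sum to at most $t/2$. So at least $\lceil t/2\rceil$ items have $z_x\ge t/(2N)$. Return $\lceil t/2\rceil$ of them. They cost at most $(4N/t)\,\mathrm{opt}$, so (2.1) holds with $\alpha=8\sqrt N$. ∎

### 4.5 Submodular Norms

A monotone norm is *submodular* [20] if $\|u\vee v\|+\|u\wedge v\|\le\|u\|+\|v\|$ for all $u,v\ge0$.

We use two results of Svitkina and Fleischer [21] on minimizing a nonnegative submodular function $f$ on $N$ items, subject to $|R|\ge t$.

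- Given $\Gamma$ exceeding the optimum, a randomized polynomial-time algorithm finds, with constant probability, a set $R$ with $|R|\ge t/2$ and $f(R)=O(\sqrt{N/\log N})\,\Gamma$.
- Polynomially many queries cannot give ratio $o(\sqrt{N/\log N})$, even when $f$ is monotone and $f(\emptyset)=0$.

*Proof of Theorem 1.3(d).* Since the supports are disjoint, $f(R)=\|u(R)\|$ is monotone and submodular. Apply the first result and keep $\lceil t/2\rceil$ of the items. This is an $O(\sqrt{N/\log N})$-oracle.

For the lower bound, let $f$ be monotone and submodular on $V$, with $f(\emptyset)=0$. Its Lovász extension
$$\|v\|=\int_0^\infty f(\{j:|v_j|>\tau\})\,d\tau$$
is a submodular norm, and $|V|$ queries to $f$ evaluate it. On the uniform metric, $\mathrm{cost}(F)=f(V\setminus F)$. Take $k=|V|-t$ and apply the second result. ∎

## 5 Incremental Solutions

We now prove Theorem 1.4.

**Lemma 5.1.** *For nonempty $F,O\subseteq V$, there is a nonempty $Q\subseteq F$ with $|Q|\le|O|$ and*
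$$\mathrm{cost}(Q)\le\mathrm{cost}(F)+\kappa\,\mathrm{cost}(O),$$
*where $\kappa=2$ in general and $\kappa=1$ on the uniform metric.*

*Proof.* In general, use the projection of [10, 2]: take a nearest point of $F$ for each point of $O$. The triangle inequality gives $d(j,Q)\le d(j,F)+2\,d(j,O)$.

On the uniform metric, take $Q=F\cap O$, or any one point of $F$ if this is empty. A point outside $Q$ lies outside $F$ or outside $O$, so $d(j,Q)\le d(j,F)+d(j,O)$. ∎

**Upper bounds.** For each $k$, let $O_k$ be a solution with at most $k$ facilities and cost $c_k$. We may assume $c_1\ge c_2\ge\dots\ge c_{|V|}=0$. For an integer $i$, let $k(i)$ be the least $k$ with $c_k\le2^i$.

Start at an index $i_0$ with $c_{k(i_0)}=0$, and put $Q_{i_0}=O_{k(i_0)}$. For $i=i_0+1,i_0+2,\dots$, until $k(i)=1$, obtain $Q_i\subseteq Q_{i-1}$ from Lemma 5.1 with $O=O_{k(i)}$. Then $|Q_i|\le k(i)$ and $\mathrm{cost}(Q_i)\le\kappa2^{i+1}$.

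Order $V$ so that every $Q_i$ is a prefix. If $2^{i-1}<c_k\le2^i$, the first $k$ points contain $Q_i$, and cost at most $4\kappa c_k$. If $c_k=0$, they contain $Q_{i_0}$.

Optimal solutions $O_k$ give the ratios 8 and 4. Given an $\alpha$-oracle for all sizes, the solutions of Theorem 3.1 give an $O(\alpha)$-competitive ordering in polynomial time.

**Lower bounds.** We use the lower bound for online bidding [9]. For every $\beta<4$ there is an integer $L$ with the following property. For every set of bids $\mathcal B\subseteq\{1,\dots,L\}$ containing $L$, some $T\in\{1,\dots,L\}$ has
$$\sum_{b\in\mathcal B,\ b\le T^+}b>\beta T,\tag{5.5}$$
where $T^+$ is the least bid that is at least $T$.

For $b=1,\dots,L$, build a star with $2^b$ leaves, each at distance $b$ from its hub and $2b$ from the others. Points of different stars are at distance $2L$. Let $S_b$ be the leaves of star $b$, and define
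$$\mathrm{cost}(F)=\sum_{b=1}^L\max_{j\in S_b}d(j,F).$$
Up to scaling, this is stochastic $k$-center with equally likely scenarios $S_b$. It is also robust $k$-median, where the scenarios are all sets consisting of one leaf from each star.

Let $n$ be the number of leaves. The optimum for $k=n$ is zero, so a competitive ordering lists all leaves first. Read these leaves from last to first. Call $b$ a bid if a leaf of star $b$ is read before any leaf of a larger star. In particular, $L$ is a bid.

Take $T$ from (5.5), and put $k=n-(2^T-1)$. Opening the hub of star $T$ and all leaves of the other stars uses $k$ facilities and costs $T$.

The ordering instead closes its last $2^T-1$ leaves. The stars smaller than $T$ have only $2^T-2$ leaves in total, so some closed leaf lies in a star of index at least $T$. Hence every bid $b\le T^+$ has a closed leaf in its star. No hub is open, so each of these stars contributes at least $2b$. By (5.5), the cost exceeds $2\beta T$. As $\beta<4$ was arbitrary, no ratio below 8 is possible.

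For the uniform metric, delete the hubs, make all distances 1, and use the norm $\sum_b b\max_{j\in S_b}|v_j|$. The optimum for the same $k$ is again at most $T$, by closing $2^T-1$ points of $S_T$. The ordering pays at least $b$ for each bid $b\le T^+$. So no ratio below 4 is possible. ∎
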